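# Two Views Are Not Enough: The Label Complexity of Efficient Semi-Supervised Multiview Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels a polynomial-time multiview learner needs when unlabeled data are plentiful. Suppose that each of $V$ conditionally independent views can be learned efficiently to risk $d/n$ from $n$ labeled examples. For fixed $V$ and balanced classes, the worst-case number of labels needed to reach risk $\varepsilon$ is, up to a factor polylogarithmic in $d$,

$$d\cdot\min\big\{\varepsilon^{-1/\lceil V/2\rceil},\ d^{\,1/(V-2)}\big\},$$

where the second term is infinite for $V=2$. The upper bound is unconditional and uses the view-specific learners as black boxes. The lower bound holds against every polynomial-time algorithm, assuming subexponentially secure indistinguishability obfuscation and injective pseudorandom generators. With two views, unlabeled data may therefore save only a constant factor. With three, every efficiently learnable class can be learned to any accuracy from $O(d^2)$ random labels. Both bounds follow from general theorems for dependent views, which locate the trade-off between accuracy and diversity at a joint error of about $1/d$ times the individual risk.

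## 1 Introduction

Since the work of Blum and Mitchell (1998) on co-training, a main promise of multiview learning has been that the views can supervise one another. Statistically, two conditionally independent views keep this promise: unlabeled data and a single label suffice (Balcan and Blum, 2010). The known *efficient* methods, however, need special view-specific learners, such as learners that tolerate label noise.

Goyal, Morvant, Germain and Amini (2016) analyzed a two-step approach that learns classifiers on each view and then combines them by a majority vote. They stressed the case of more than two views and the trade-off between accuracy and diversity. They left semi-supervised learning and the design of algorithms as perspectives. Their bounds do not say whether a third view makes anything possible that two views do not, nor how much diversity is enough.

We answer both questions when each view determines the label. Concretely, if the view-specific learners reach risk $d/n$ from $n$ examples, we obtain the following worst-case label complexities for polynomial-time learning from conditionally independent views (Corollary 1).

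| Views | Labels needed for small $\varepsilon$ |
|---|---|
| $2$ | $\Theta(d/\varepsilon)$, as for one view without unlabeled data |
| $3$ | $\tilde\Theta(d^2)$ |
| $4$ | $\tilde\Theta(d^{3/2})$ |
| $V\ge3$ | $\tilde\Theta(d^{1+1/(V-2)})$ |

Independence is not essential. With three views, it is enough that classifiers of small risk $t$ on two different views err together with probability at most $t/(200d)$. Relaxing this condition by a polylogarithmic factor makes the conclusion false. The lower bounds rest on a cryptographic assumption and concern a specially constructed class.

The next section presents the single-view setting and this class. In Section 3, we prove general upper and lower bounds and specialize them to three forms of diversity. We compare them with earlier work in Section 4 and conclude in Section 5.

## 2 The Single-View Problem

### 2.1 Notations and Setting

Let $\mathcal Y=\{-1,+1\}$, and let $\mathcal C$ be a class of concepts $c:\mathcal X\to\mathcal Y$. A distribution on $\mathcal X\times\mathcal Y$ is *realizable* if $y=c(x)$ almost surely for some $c\in\mathcal C$. The risk of a classifier is $R(h)=\Pr[h(x)\ne y]$.

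Fix the number of views $V$. A learner for $\mathcal C$ has **cost** $d\ge1$ if, for every realizable distribution and every $n\ge 1$, its output on $n$ i.i.d. examples has risk at most $d/n$ with probability at least $1-\frac1{20V}$. We require nothing of its output on mislabeled samples. An *efficient* learner runs in polynomial time and outputs a circuit.

Every efficiently PAC-learnable class of polynomial-size concepts on $n_0$-bit inputs has an efficient learner of cost $\mathrm{poly}(n_0)$. Indeed, a sample has at most $2^{n_0}$ distinct points, so boosting on these points finds a consistent vote in $O(n_0)$ rounds (Freund and Schapire, 1997). The size of this vote is polynomial in $n_0$, whatever $n$ is, and Occam's razor applies (Blumer et al., 1987).

### 2.2 An Easy Class with Hidden Exceptions

The rest of this section is used only for the lower bounds. The cryptographic notions are recalled in the Appendix.

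**Assumption 1.** There exist $\gamma\in(0,1]$, a perfectly correct indistinguishability obfuscator $i\mathcal O$ for circuits, and an injective length-doubling pseudorandom generator $G$ such that, for large security parameter $n$, circuits of size $2^{n^\gamma}$ have advantage at most $2^{-n^\gamma}$ against either.

Let $k$ be a growing parameter and let $\lambda=2\lceil(\log_2k)^{2/\gamma}\rceil$. The words *polynomial*, *negligible* and *indistinguishable* refer to $k$ and to nonuniform distinguishers. We run $i\mathcal O$ with security parameter $k$. We also use a puncturable pseudorandom function $F_K:\{0,1\}^\lambda\to\{0,1\}^k$ with a $k$-bit key. By the choice of $\lambda$, the generator $G$ fools polynomial-size circuits even with $\lambda$-bit seeds, and $2^\lambda2^{-k^\gamma}$ is negligible.

Let $L_K$ be the circuit that reads $k$ pairs $(i_l,z_l)$, each an *identifier* and a *tag*, and accepts if and only if

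$$i_1,\dots,i_k\ \text{ are distinct}\quad\text{and}\quad z_l=F_K(i_l)\ \text{ for all } l.$$

Before obfuscation, every circuit is padded to one fixed polynomial size, large enough for all the circuits in the proofs below.

Let $O$ be a possible output of $i\mathcal O(L_K)$. An input is a tuple $x=(O',s,i,z)$, where $s\in\mathcal Y$ is its *sign*. It is an **exception** if $O'=O$ and $z=F_K(i)$. The class $\mathcal C_k$ consists of the concepts

$$c_{K,O}(x)=\begin{cases}-s&\text{if $x$ is an exception,}\\ \ \ s&\text{otherwise.}\end{cases}$$

**Lemma 1.** *For $k\ge4\ln(20V)$, the class $\mathcal C_k$ has an efficient learner of cost $d=2k$.*

*Proof.* The exceptions in the sample are the examples whose label differs from their sign, and each contains $O$. If there are $k-1$ distinct ones, store them. Any other input is an exception exactly when it contains $O$ and $O$ accepts its pair together with the stored pairs. The learner then has risk zero. With fewer exceptions, it predicts the sign except on the exceptions it has seen.

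Let $n\ge d$ and reveal the sample one example at a time. The risk never increases. While it exceeds $d/n$, the next example is a new exception with probability at least $d/n$. So the final risk exceeds $d/n$ with probability at most $\Pr[\mathrm{Bin}(n,d/n)\le k]\le e^{-k/4}$. ∎

The next lemma moves the information about which inputs are exceptions from the tags into the obfuscated circuit. It uses the puncturing technique of Sahai and Waters (2014). For a circuit $\mu:\{0,1\}^\lambda\to\{0,1\}$, let $L_{K,\mu}$ accept when $L_K$ accepts and $\mu(i_l)=1$ for all $l$.

**Lemma 2.** *Fix a circuit $\mu$ small enough for the padding, and a set $I$ of polynomially many identifiers. Draw $K$ uniformly. For $i\in I$, let $z_i=F_K(i)$ if $\mu(i)=1$, and let $z_i$ be independent and uniform otherwise. Under Assumption 1,*

$$\big(i\mathcal O(L_K),\,(z_i)_{i\in I}\big)\quad\text{and}\quad\big(i\mathcal O(L_{K,\mu}),\,(F_K(i))_{i\in I}\big)$$

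*are indistinguishable.*

*Proof.* Regard identifiers as integers. In experiment $j\in\{0,\dots,2^\lambda\}$, the circuit acts as $L_K$, but also rejects whenever it reads an identifier $i<j$ with $\mu(i)=0$. The tag of $i\in I$ is $F_K(i)$ if $i<j$ or $\mu(i)=1$, and is uniform otherwise. Up to equivalence of circuits, the first and last experiments are those of the statement.

If $\mu(j)=1$, experiments $j$ and $j+1$ have the same tags and equivalent circuits. If $\mu(j)=0$, we pass from one to the other in six steps.

1. Replace $K$ by the key punctured at $j$. Test tags for identifier $j$ by $G(z)=w$, where $w=G(F_K(j))$ is hardwired. The circuit is equivalent because $G$ is injective.
2. Replace $F_K(j)$ in the definition of $w$ by a uniform string. This uses punctured security, since no tag depends on $F_K(j)$.
3. Replace $w$ by a uniform $2k$-bit string, using the security of $G$.
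4. Make the circuit reject identifier $j$. It is equivalent unless $w$ is in the range of $G$, which has probability $2^{-k}$.
5. If $j\in I$, replace its uniform tag by $F_K(j)$, using punctured security.
6. Restore the full key, which gives an equivalent circuit.

The total advantage is $O(\lambda2^\lambda2^{-k^\gamma})$, which is negligible. ∎

### 2.3 Recovering a Secret from Any Large Set of Equations

We will tie the hidden labels to a short secret $\sigma$, in such a way that *any* large set of exceptions reveals $\sigma$. This takes two lemmas. The first follows the prefix-pruning idea of Guruswami and Xing (2012), with sparse codewords.

**Lemma 3.** *Let $J\ge1$ and $W=\lambda(\lambda+2)$. There exist $N\le32(J+2)W$ and a map $E:\{0,1\}^\lambda\to\mathbb F_2^N$ whose values all have Hamming weight $W$, with the following property. Circuits of size $\mathrm{poly}(\lambda,J)$ compute $E$ and, given an affine subspace $U$ of dimension at most $J$, list all $\sigma$ with $E(\sigma)\in U$.*

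*Proof.* Let $M$ be the least power of two that is at least $16(J+2)$. Draw independent functions $g_1,\dots,g_{\lambda+2}:\{0,1\}^\lambda\to[M]$, each $(J+2)$-wise independent with uniform values. Let $\phi(u)$ be the concatenation of the unit vectors of $\mathbb F_2^M$ indexed by $g_1(u),\dots,g_{\lambda+2}(u)$.

Suppose that the images under $\phi$ of $n\le J+2$ distinct strings sum to zero. Then, under each $g_l$, at least $n/2$ of these strings repeat an earlier value. For one $g_l$, this has probability at most $2^n(n/M)^{n/2}\le2^{-n}$. Since

$$\sum_{n\ge1}2^{\lambda n}\,2^{-(\lambda+2)n}<1,$$

we can fix the $g_l$ so that any $J+2$ or fewer distinct strings have linearly independent images. An affine subspace of dimension at most $J$ then contains $\phi(u)$ for at most $J+1$ strings $u$.

Write $\sigma_{\le l}$ for the prefix of length $l$, padded with zeros, and set

$$E(\sigma)=\big(\phi(\sigma_{\le1}),\dots,\phi(\sigma_{\le\lambda})\big),\qquad N=MW.$$

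To list the solutions, extend prefixes one bit at a time. At length $l$, keep those whose image lies in the projection of $U$ on block $l$. At most $J+1$ prefixes survive at each length, and no solution is lost. Finally, test the survivors for $E(\sigma)\in U$. ∎

**Lemma 4.** *Let $r_1,\dots,r_T\in\mathbb F_2^N$ be $2N$-wise independent. Suppose that the law of each is a mixture of laws $\mathrm{Bernoulli}(\theta')^{\otimes N}$ with $\theta\le\theta'\le\frac12$. With probability at least $1-(4T^2e^{-\theta J})^N$, every $2N$ of these vectors span a subspace of codimension at most $J$.*

*Proof.* In a subspace of codimension at least $J$, some $J$ coordinates are determined by the others. So, as observed by Odlyzko (1988), each $r_a$ lies in it with probability at most $(1-\theta)^J$.

If $2N$ given vectors span a subspace of codimension greater than $J$, then at least $N$ of them lie in the span of their predecessors, which also has codimension greater than $J$. This has probability at most $2^{2N}e^{-\theta JN}$. There are at most $T^{2N}$ choices of indices. ∎

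## 3 Semi-Supervised Multiview Approach

### 3.1 Notations and Setting

An example is a pair $(\mathbf x,y)\sim\mathcal D$ with $\mathbf x=(x^1,\dots,x^V)$. Each view is realizable: $y=c_v(x^v)$ almost surely, for a concept $c_v$ in a class that has a learner $A_v$ of cost $d$. A multiview learner receives $m$ i.i.d. labeled examples and may draw unlabeled ones. It cannot request labels. It **succeeds** if, with probability at least $9/10$, it outputs a classifier $B(\mathbf x)$ of risk at most $\varepsilon$.

We measure diversity by the **joint error of order $j$**,

$$e_j(t)=\sup\ \mathbb E\prod_{v\in S}f_v(x^v),$$

where the supremum is over sets $S$ of $j$ views and functions $f_v$ with values in $[0,1]$ and $\mathbb Ef_v\le t$. Such a function is the pointwise error probability of a Gibbs classifier of risk at most $t$. Thus $e_2(t)$ bounds the cross-view terms of the expected joint error used by Goyal et al. (2016). Identical views have $e_2(t)=t$, and constant functions show that $e_2(t)\ge t^2$ for all views and all $t\le 1$.

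### 3.2 General Multiview Theorems

Our first theorem says that labels are needed only to reach the accuracy at which the views become sufficiently diverse.

**Theorem 1.** *Let $V\ge3$ and $0<\varepsilon<t_0\le1$. Suppose that*

$$e_2(t)\le\frac t{4V}\quad\text{and}\quad e_{V-1}(t)\le\frac t{200\,d}\qquad\text{for all } t\in(\varepsilon,t_0].\tag{1}$$

*Let $\ell=\lceil\log_2(t_0/\varepsilon)\rceil$. Given $d$, $t_0$ and $\varepsilon$, the algorithm below uses*

$$m=\lceil d/t_0\rceil\ \text{ labeled}\quad\text{and}\quad O\Big(\frac{Vd}\varepsilon\log(V\ell)\Big)\ \text{ unlabeled examples}.$$

*With probability at least $9/10$, it returns view-specific classifiers that all have risk at most $\varepsilon$, so their majority vote has risk at most $2\varepsilon$. It is efficient whenever the $A_v$ are.*

**Algorithm.** Let $Q=\lceil\log_2(40V\ell)\rceil$. First obtain $h_v$ by running $A_v$ on the labeled sample. Then perform one round for each $t=t_0,t_0/2,\dots,t_0/2^{\ell-1}$. In a round, do the following for each view $v$, always on fresh data.

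1. Let $n=\lceil32d/t\rceil$. Draw $4n$ unlabeled examples and keep the first $n$ on which the classifiers $h_u$, $u\ne v$, are unanimous. Label them by this vote and run $A_v$. Drop the trial if there are fewer than $n$ such examples. Make $Q$ trials.
2. For each resulting candidate $g$, use $n'=\lceil48\ln(40V\ell Q)/t\rceil$ unlabeled examples to estimate
$$\Delta(g)=\Pr[\text{the other views are unanimous and $g$ contradicts them}].$$
Select a candidate whose estimate is at most $t/8$, or keep $h_v$ if there is none.

At the end of the round, replace all the $h_v$ by the selected classifiers.

*Proof.* Initially all risks are at most $t_0$, except with probability $1/20$. Suppose that they are at most $t$ at the start of a round. We show that the round halves this bound. Note that (1) and $e_2(t)\ge t^2$ give $t\le1/(4V)$.

Fix $v$, and let $C$ be the event that all the other views are classified correctly. Then $\Pr[C]\ge3/4$. The other views are unanimous and wrong with probability at most $e_{V-1}(t)\le t/(200d)$.

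*A small $\Delta$ implies a small risk.* Let $r=R(g)$. Multiplying the error indicator of $g$ by $\min(1,t/r)$ makes it admissible in the definition of $e_2(t)$. Hence

$$r\ \le\ \Pr[g\text{ errs},\,C]+\sum_{u\ne v}\Pr[g\text{ and }h_u\text{ err}]\ \le\ \Delta(g)+\tfrac14\max(r,t).$$

So $\Delta(g)\le t/4$ implies $r\le t/2$.

*A trial often has a small $\Delta$.* By Chernoff's bounds (Theorem 3, in the Appendix), a trial is dropped with probability at most $e^{-n/4}<0.01$. The first $n$ unanimous examples of an unlimited stream contain a wrong label with probability at most

$$n\cdot\frac43\cdot\frac t{200d}\le0.22,$$

since $n\le33d/t$. Given that they contain none, they are i.i.d. from $\mathcal D$ conditioned on $C$, which is realizable on view $v$. Except with probability $1/60$, we then have $\Pr[g\text{ errs}\mid C]\le t/32$. In that case

$$\Delta(g)\le\frac t{32}+\frac t{200d}\le\frac t{16}.$$

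Each trial therefore yields such a candidate with probability at least $1/2$. All $Q$ trials fail with probability at most $1/(40V\ell)$.

*Selection.* A candidate with $\Delta\le t/16$ fails the test, or one with $\Delta>t/4$ passes it, with probability at most $e^{-n't/48}\le1/(40V\ell Q)$.

Over all rounds and views, the failure probability is at most $\frac1{20}+\frac1{40}+\frac1{40}$. A round uses $O(VdQ/t)$ unlabeled examples, and these numbers form a geometric series. The bound for the vote is Markov's inequality. ∎

We turn to the converse. Let $\nu$ be a distribution of pairs $(\mathbf s,y)\in\mathcal Y^V\times\mathcal Y$, which may depend on $k$. Given $(K,O)$, define $\mathcal D_\nu$ as follows. Draw $(\mathbf s,y)\sim\nu$. Independently for each view, draw a uniform identifier $i$ and set $x^v=(O,s^v,i,z)$. Here $z=F_K(i)$ if $s^v\ne y$, and otherwise $z$ is uniform among the other strings. Every view is realizable by $c_{K,O}$. The best risk achievable from the signs alone is

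$$R^*(\nu)=\sum_{\mathbf s}\min_y\nu(\mathbf s,y).$$

The next theorem shows that an efficient learner cannot do much better, as long as the signs never identify an exception with confidence above $1-\beta$.

**Theorem 2.** *Suppose Assumption 1 holds and fix $V\ge2$. Let $\lambda^6/k\le\beta\le\frac12$ and $R^*(\nu)>0$. Suppose that, for every view $v$ and every $\mathbf s$ of positive probability,*

$$\nu(y\ne s^v)\le\eta\qquad\text{and}\qquad\nu(y=s^v\mid\mathbf s)\ge\beta.\tag{2}$$

*Consider any polynomial-time learner that receives $m\le k/(8V\eta)$ labeled examples and polynomially many unlabeled examples from $\mathcal D_\nu$. Its output satisfies*

$$\Pr\big[R(B)>\tfrac12R^*(\nu)\big]\ \ge\ \tfrac13-o(1),$$

*where the probability includes the draw of $K$ and of $O=i\mathcal O(L_K)$.*

The difficulty is that the unlabeled sample contains many tuples that $O$ accepts, whereas obfuscation only hides differences between equivalent circuits.

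*Proof.* Draw a test example $(\mathbf x_0,y_0)$ as follows. Choose $\mathbf s_0$ with probability $\min_y\nu(\mathbf s_0,y)/R^*(\nu)$, choose $y_0$ uniformly and independently, and build $\mathbf x_0$ as in $\mathcal D_\nu$. Let $Z$ be the probability that $B(\mathbf x_0)\ne y_0$, given $K$, $O$ and $B$. Then $R(B)\ge2R^*(\nu)Z$. Since $Z\le1$, it suffices to prove

$$\Pr[B(\mathbf x_0)\ne y_0]\ge\tfrac12-o(1),\tag{3}$$

which gives $\Pr[Z>1/4]\ge1/3-o(1)$.

We modify the experiment in five steps, each changing the probability in (3) negligibly. Index the test example by $a=0$, the labeled examples by $1\le a\le m$, and the unlabeled ones by $m<a\le T$, where $T$ is polynomial. Call $(a,v)$ *exceptional* if $s_a^v\ne y_a$.

Apply Lemma 3 with $J=\lceil\lambda W/\beta\rceil$. Since $W\le2\lambda^2$ and $J+2\le3\lambda^3/\beta$, we have, for large $k$,

$$N\le192\lambda^5/\beta\le192k/\lambda\le k/(4V).\tag{4}$$

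**Step 1: generate the hidden labels from a secret.** Let $\hat y(\mathbf s)$ be a most probable label given $\mathbf s$, and let $q(\mathbf s)\le1/2$ be the probability of the other label. Draw a uniform $\sigma\in\{0,1\}^\lambda$. For each unlabeled example, draw $\mathbf s$ from its marginal law and distinguish two cases.

- If $q(\mathbf s)\ge\beta$, declare the example *active* and set $b=q(\mathbf s)$.
- If $q(\mathbf s)<\beta$, declare it active with probability $2q(\mathbf s)$ and set $b=1/2$. By (2), all its signs equal $\hat y(\mathbf s)$ in this case.

Choose $\theta\le1/2$ so that a sum of $W$ independent $\mathrm{Bernoulli}(\theta)$ bits is odd with probability $b$. As $b\le W\theta$, we have $\theta\ge\beta/W$. Draw $r\sim\mathrm{Bernoulli}(\theta)^{\otimes N}$ and set

$$y=\hat y(\mathbf s)\,(-1)^{\langle r,E(\sigma)\rangle}\ \text{ if the example is active},\qquad y=\hat y(\mathbf s)\ \text{ otherwise}.$$

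Since $E(\sigma)$ has weight $W$, the pairs $(\mathbf s_a,y_a)$ are i.i.d. from $\nu$ for every $\sigma$. The experiment is unchanged.

An inactive example has no exception. For an active one, $(a,v)$ is exceptional if and only if

$$\langle r_a,E(\sigma)\rangle=\tau_{a,v},\qquad\text{where }\ \tau_{a,v}=\mathbb 1[s_a^v=\hat y(\mathbf s_a)].\tag{5}$$

The *record* of example $a$ consists of $\mathbf s_a$, its activity bit and $r_a$. Records are generated without using $\sigma$.

**Step 2: give the experiment a short description.** Draw the non-exceptional tags uniformly from all strings. Give $(a,v)$ the identifier $\pi(a,v)$, where $\pi$ is a random permutation of $\{0,1\}^\lambda$. Round all sampling probabilities to multiples of $2^{-\lambda}$, rounding each $\theta$ upward. These changes are statistically negligible.

Next, make $\pi$ pseudorandom. Generate record $a$ from the coins $F'(a)\oplus H(a)$, where $F'$ is a fresh pseudorandom function and $H$ is a $2N$-wise independent function with uniform values. The keys of $\pi$ and $F'$ are used nowhere else, so these changes are indistinguishable.

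For each key of $F'$, the records are $2N$-wise independent. Lemma 4 applies with $\theta=\beta/W$, so that $\theta J\ge\lambda$. Also, each view has on average at most $k/(8V)$ labeled exceptions. By Lemma 4 and Chernoff's bounds, the following hold except with negligible probability:

- (a) the vectors $r_a$ of any $2N$ unlabeled examples span a subspace of codimension at most $J$;
- (b) the labeled examples contain at most $k/4$ exceptional pairs.

Fix $\pi$, $F'$, $H$, $\mathbf s_0$ and $(\mathbf s_a,y_a)_{1\le a\le m}$ so that (a) and (b) hold. The variables $y_0$, $\sigma$ and $K$ remain independent and uniform. Because security is nonuniform, the bounds below hold uniformly over the fixed values.

**Step 3: make all tags valid.** Let $\Lambda$ be the set of identifiers of the exceptional pairs with $0\le a\le m$. Then $|\Lambda|\le k/4+V\le k/2$. Set $\mu(i)=1$ if $i\in\Lambda$, or if $i=\pi(a,v)$ for an active unlabeled example satisfying (5). Set $\mu(i)=0$ otherwise.

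On the identifiers in use, $\mu$ marks exactly the exceptional pairs. A circuit for $\mu$ stores $\Lambda$, inverts $\pi$ and recomputes one record. Its size is therefore a fixed polynomial in $k$, independent of the learner.

For each $(y_0,\sigma)$, Lemma 2 lets us replace $O$ by $i\mathcal O(L_{K,\mu})$ and give every identifier $i$ the tag $F_K(i)$. Now $\sigma$ and $y_0$ influence the learner's sample and $\mathbf x_0$ only through $O$.

**Step 4: remove the secret from the circuit.** Let $w=G(\sigma)$. Define a circuit $L'$ that contains $w$ in place of $\sigma$ and proceeds as follows.

- It rejects unless $L_K$ accepts, and sets aside the identifiers in $\Lambda$.
- It rejects unless each remaining identifier is $\pi(a,v)$ for an active unlabeled example.
- It solves the corresponding equations $\langle r_a,\xi\rangle=\tau_{a,v}$ for $\xi\in\mathbb F_2^N$. It rejects if the solution set $U$ is empty or has dimension greater than $J$.
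- It lists all $\sigma'$ with $E(\sigma')\in U$, and accepts if one of them satisfies $G(\sigma')=w$.

By Lemma 3, $L'$ has fixed polynomial size. We claim that it is equivalent to $L_{K,\mu}$.

If $L'$ accepts, then $\sigma'=\sigma$ because $G$ is injective. So (5) holds for all the remaining identifiers, and $L_{K,\mu}$ accepts.

Conversely, suppose that $L_{K,\mu}$ accepts. Then $E(\sigma)\in U$. At least $k/2$ distinct identifiers remain, and by (4) they come from at least $k/(2V)\ge2N$ distinct examples. By (a), $\dim U\le J$. Hence $\sigma$ is listed and $L'$ accepts.

We may therefore replace $O$ by $i\mathcal O(L')$.

**Step 5: erase the circuit.** The experiment now uses $\sigma$ only through $w=G(\sigma)$, so we may make $w$ uniform. Except with probability $2^{-\lambda}$, it is then outside the range of $G$, and $L'$ accepts nothing. We replace $O$ by an obfuscation of the circuit that always rejects.

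In this last experiment, $y_0$ is independent of $B$ and $\mathbf x_0$. The error probability is exactly $1/2$, which proves (3). ∎

### 3.3 Specialization to Three Forms of Diversity

Throughout this section, both labels have probability at least $p>0$, and $p$ is known to the learner. In the lower bounds, $1/\varepsilon$ is at most polynomial in $k$, and $k$ is sufficiently large.

#### 3.3.1 Conditionally Independent Views

Let $\omega=\lceil V/2\rceil$. Terms with exponent $1/(V-2)$ are omitted when $V=2$.

**Corollary 1 (main result).** *Fix $V\ge2$, and consider views that are independent given the label.*

*(i) For all classes with efficient learners of cost $d$, an efficient multiview learner succeeds with*

$$m=O\Big(\frac{Vd}p\,\min\big\{\varepsilon^{-1/\omega},\ d^{1/(V-2)}\big\}\Big).$$

*(ii) Suppose Assumption 1 holds. Let every view have the class $\mathcal C_k$, of cost $d=2k$, and let $\varepsilon\le16^{-\omega}$. No polynomial-time learner succeeds on all such distributions with $p=1/2$ if*

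$$m\le\frac d{128V}\,\min\big\{\varepsilon^{-1/\omega},\ (d/\lambda^6)^{1/(V-2)}\big\},\qquad\text{where }\lambda=(\log d)^{O(1)}.$$

*Proof.* (i) Since $\mathbb E[f_v\mid y]\le t/p$, conditional independence gives $e_j(t)\le t\,(t/p)^{j-1}$. For $V\ge3$, condition (1) thus holds with

$$t_0=p\,\min\big\{1/(4V),\ (200d)^{-1/(V-2)}\big\}.$$

Theorem 1, applied with $\varepsilon/2$, gives the second term. If $t_0\le\varepsilon/2$, no round is needed.

For the first term, use the labeled sample alone to train every view to risk $t=\frac p4\varepsilon^{1/\omega}$. The majority vote errs only if at least $\omega$ views err. Its risk is at most $2^Ve_\omega(t)\le(4t/p)^\omega=\varepsilon$.

(ii) Let $y$ be uniform, and let each sign differ from $y$ independently with probability

$$\eta=\max\big\{8\varepsilon^{1/\omega},\ (4\lambda^6/d)^{1/(V-2)}\big\}\le\tfrac12.$$

For every $(K,O)$, the views of $\mathcal D_\nu$ are conditionally independent.

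The posterior odds against $y=s^v$ are largest when all other signs contradict $s^v$. They then equal $((1-\eta)/\eta)^{V-2}$. So (2) holds with $\beta=\eta^{V-2}/2\ge\lambda^6/k$. A sign vector with exactly $\omega$ positive entries shows that

$$R^*(\nu)\ge\tfrac12\eta^\omega(1-\eta)^{V-\omega}\ge\tfrac12(\eta/2)^\omega\ge2\varepsilon.$$

Finally, the bound on $m$ implies $m\le k/(8V\eta)$. By Theorem 2, there is a pair $(K,O)$ for which the learner fails with probability at least $1/3-o(1)$. ∎

For $V=2$, the two bounds match up to an absolute constant. Moreover, the learner in (ii) knows a classifier of risk $\eta$ on every view, namely the sign. The lower bound therefore persists when weak initial predictors are supplied.

#### 3.3.2 Correlated Gaussian Views

Three views suffice even when they are strongly correlated.

**Corollary 2.** *Let $V=3$. Suppose that, given $y$, the views are functions of jointly Gaussian vectors $Z_1,Z_2,Z_3$, one for each view. Suppose that all canonical correlations between two of these vectors are at most $\rho<1$. For efficient learners of cost $d$ and every $\varepsilon>0$, an efficient multiview learner succeeds with*

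$$m=\big\lceil d\,(400d)^{(1+\rho)/(1-\rho)}/p\big\rceil.$$

*Proof.* Let $\alpha=(1-\rho)/(1+\rho)$, and let $p_y$ be the probability of label $y$. Hypercontractivity (Theorem 4, in the Appendix) gives

$$e_2(t)\le\sum_yp_y\,(t/p_y)^{2/(1+\rho)}\le2t\,(t/p)^\alpha.$$

So (1) holds with $t_0=p\,(400d)^{-1/\alpha}$. ∎

#### 3.3.3 Views at the Diversity Threshold

By Theorem 1, three views with $e_2(t)\le t/(200d)$ for all $t\le1/d$ can be learned to any accuracy from $\lceil d^2\rceil$ labels. Slightly less diversity is not enough.

**Corollary 3.** *Suppose Assumption 1 holds. Let $V=3$, $d=2k$ and $\varepsilon\le1/d$. There is a family of distributions, realizable by $\mathcal C_k$ on each view and satisfying*

$$e_2(t)\le8\lambda^6\,t/d\qquad\text{for all }t\le1/d,$$

*on which no polynomial-time learner succeeds with at most $1/\varepsilon$ labels.*

*Proof.* Let $\beta=\lambda^6/k$ and $\zeta=\varepsilon/(3\beta)$. Both tend to zero. Draw $y$ uniformly, and draw the set of exceptional views independently of $y$. Each singleton has probability $\zeta$, each pair has probability $2\beta\zeta$, and otherwise the set is empty.

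Unanimous signs are always correct. Given any other sign vector, each label has probability at least $2\beta/(1+2\beta)\ge\beta$. So (2) holds with $\eta=2\zeta$. Moreover,

$$R^*(\nu)=6\beta\zeta=2\varepsilon\qquad\text{and}\qquad\frac k{24\eta}=\frac{\lambda^6}{16\varepsilon}\ge\frac1\varepsilon,$$

so Theorem 2 gives the lower bound.

To bound $e_2$, split $\mathbb E[f_uf_v]$ according to which of the two views are exceptional. The probability that both are is at most $2\beta$ times the probability that $u$ is. This case contributes at most $2\beta t$. Each other case has probability at most twice the product of its marginal probabilities. Together, they contribute at most twice the bound $2t^2$ for conditionally independent views. Hence $e_2(t)\le2\beta t+4t^2\le8\lambda^6t/d$ for $t\le1/d$. ∎

## 4 Discussion on Related Work

**Efficient co-training.** Blum and Mitchell (1998) showed that two conditionally independent views and a weak predictor suffice when the class is learnable under classification noise. Theorem 2, with $V=2$, $m=0$ and independent signs of risk $1/4$, shows that ordinary PAC learnability cannot replace this hypothesis. Theorem 1 shows that a third view and polynomially many labels can.

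Other efficient results require learners from positive data (Balcan, Blum and Yang, 2004) or concern linear separators (Balcan and Blum, 2010; Blum and Mansour, 2017). Blum and Balcan (2007) drew attention to the gap between statistical and efficient semi-supervised guarantees. Corollary 1 measures this gap for general classes, though it does not settle their questions about particular classes. Dughmi and Pour (2026) prove a barrier for label-efficient single-view learners that access the class through an ERM oracle. Our lower bound places no such restriction on the algorithm, at the price of Assumption 1.

**Agreement between classifiers.** Retraining one classifier on the agreement of two others is the tri-training rule of Zhou and Li (2005). Its analysis, like that of Wang and Zhou (2017), treats retraining as empirical risk minimization under label noise, which can be intractable for an efficiently learnable class. We instead use samples small enough to contain no wrong label, an idea found in Kearns and Li (1993). The point of Theorem 1 is that diversity makes such samples large enough to improve every view, round after round. Using unlabeled disagreement to certify risk goes back to Dasgupta, Littman and McAllester (2001).

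**Statistical guarantees.** Darnstädt, Simon and Szörényi (2014) study purely supervised learning from two conditionally independent views. Goyal et al. (2016) and Hennequin et al. (2024) give PAC-Bayesian bounds for votes over any number of views. These PAC-Bayesian bounds need no realizability and certify a given vote. Our results are complementary, since they determine how many labels are needed to find an accurate vote efficiently.

## 5 Conclusion and Future Work

We determined, up to polylogarithmic factors and under a cryptographic assumption, the worst-case label complexity of efficient learning from conditionally independent views. The step from two views to three is qualitative, because it removes the dependence on the target risk for every efficiently learnable class. The relevant measure of diversity is the ratio of joint error to individual risk, and for three views its critical value is $1/d$ up to polylogarithmic factors.

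Three questions remain. The first is whether a natural class separates two views from three. The second is whether the separation follows from weaker assumptions than obfuscation. The third is how the label complexity changes when no single view determines the label.

## Appendix—Mathematical Tools

**Theorem 3 (Chernoff's bounds).** *Let $X$ be binomial. If $\mathbb EX\le u$, then $\Pr[X\ge2u]\le e^{-u/3}$. If $\mathbb EX\ge u$, then $\Pr[X\le u/2]\le e^{-u/8}$.*

**Theorem 4 (Gaussian hypercontractivity; Nelson, 1973).** *Let $Z$ and $Z'$ be jointly Gaussian vectors with canonical correlations at most $\rho$. For all nonnegative $f$ and $g$, we have $\mathbb E[f(Z)g(Z')]\le\|f(Z)\|_{1+\rho}\,\|g(Z')\|_{1+\rho}$.*

**Obfuscation.** An indistinguishability obfuscator is a randomized polynomial-time map from circuits to equivalent circuits. Its outputs on any two equivalent circuits of the same size are indistinguishable. See Jain, Lin and Sahai (2021) for a construction.

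**Pseudorandom generators.** A length-doubling pseudorandom generator is a polynomial-time map whose output on a uniform $n$-bit seed is indistinguishable from $2n$ uniform bits.

**Puncturable functions.** The construction of Goldreich, Goldwasser and Micali (1986) turns $G$ into a pseudorandom function that is puncturable (see Boneh and Waters, 2013). For every fixed $j$, a punctured key evaluates $F_K$ at all points other than $j$. Given this key, $F_K(j)$ is indistinguishable from uniform. Under Assumption 1, polynomial-size circuits have advantage $O(\lambda2^{-k^\gamma})$.

**Pseudorandom permutations.** Luby and Rackoff (1988) turn pseudorandom functions into efficiently invertible permutations of $\{0,1\}^\lambda$. With $T$ queries, the distinguishing advantage is $O(T^22^{-\lambda/2})$ plus a negligible term.

**Limited independence.** A random polynomial of degree less than $n$ over a sufficiently large binary field, with its output truncated, is an $n$-wise independent function with uniform values.
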